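# Sharp convergence exponents of sparse polynomial approximations for Stokes flow with infinitely many uncertain drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the known convergence rates of sparse polynomial approximations for affine parametric saddle point problems can be improved for Stokes flow with piecewise constant viscosity, in two and three dimensions. The viscosity equals $1+w_jy_j$ in the $j$th of infinitely many well separated balls, whose volume is comparable to $j^{-1-2\beta}$, and equals $1$ elsewhere. Near the balls the force is analytic and the unperturbed flow is not rigid. Errors are measured uniformly in the parameters $y_j\in[-1,1]$. For $w_j\asymp j^{-\alpha}$, the exponents obtained by Chen and Ghattas are $\alpha-1/2$ for the velocity and $\alpha-1$ for the pressure. We prove that, in the worst case over the positions of the balls, velocity and pressure have the same optimal exponents. These are $\alpha$ for Taylor truncations, $\alpha+\min\{\beta,1/2\}$ for arbitrary $N$-term polynomials, and $\alpha+\beta$ for Kolmogorov widths. For $w_j\asymp(\log ej)^{-\gamma}$, where the usual summability assumptions fail, the three exponents are $0$, $\min\{\beta,1/2,\gamma/2\}$, and $\beta$. The optimal polynomials are obtained by sampling the Taylor series. The lower bounds come from one explicit arrangement of the balls, in which interactions among many drops limit the sparsity.

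## 1. Introduction

When a coefficient of a partial differential equation is uncertain, the solution becomes a function of many, often countably many, parameters. A standard way to make this function computable is to replace it by a polynomial with few terms. The quality of the replacement is expressed by an exponent $r$ such that $N$ terms give an error $O(N^{-r})$.

For affine parametric diffusion, dimension-independent exponents were proved by Cohen, DeVore and Schwab [8]; see also the survey [7]. Bachmayr, Cohen and Migliorati [3] improved them for locally supported basis functions, and downward closed index sets are treated in [9]. Chen and Ghattas [6] extended the theory to saddle point problems. Their example of a local basis is a piecewise constant coefficient with weights $w_j$. For $w_j\asymp j^{-\alpha}$ they obtain every uniform Taylor rate below $\alpha-1/2$ for the velocity, but only those below $\alpha-1$ for the pressure. On downward closed sets they obtain $\alpha-1$ for both.

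Less is known about optimality. The summability result of [3] is sharp for a one-dimensional problem with a suitably chosen right-hand side. For disjoint inclusions there are also right-hand sides for which low-rank approximation does not beat Legendre approximation [2]. On the other hand, with finitely many subdomains the Kolmogorov widths can decay much faster than polynomial errors [1]. These results do not determine the exponents for a regular force. In that case the volumes of the subdomains, which necessarily tend to zero, provide decay that is not used in [3, 6]. The first-order Taylor coefficients suggest that sufficiently small subdomains should give arbitrarily high rates.

In this work we show that, for Stokes flow, this is true for linear spaces but false for polynomials. We take a unit background viscosity, well separated spherical drops of volume $\asymp j^{-1-2\beta}$, and a force that is analytic near the drops and produces a nonrigid flow there (Assumptions 1–3). For the velocity and for the pressure we obtain the following exponents in the uniform norm.

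| weights $w_j$ | Taylor truncations | $N$-term polynomials | Kolmogorov widths |
|---|---|---|---|
| $j^{-\alpha}$ | $\alpha$ | $\alpha+\min\{\beta,1/2\}$ | $\alpha+\beta$ |
| $(\log ej)^{-\gamma}$ | $0$ | $\min\{\beta,1/2,\gamma/2\}$ | $\beta$ |

Every smaller rate is achieved for all positions of the drops, and for one explicit arrangement no larger rate is achieved. Thus the pressure exponent of [6] improves by exactly $1$ for Taylor truncations. For general polynomials it improves by at most $3/2$, however large $\beta$ is. Moreover, algebraic convergence survives logarithmic decay of the weights, provided the polynomial is allowed to differ from a Taylor truncation.

Several tools are classical: the polarization equation of the theory of composites [11], the stresslet kernel [10], Maurey's sampling argument [14], and Fourier analysis on the discrete cube [12]. The nonintegrable tail of the kernel, which produces the exponent $\gamma/2$, is a well-known obstacle in expansions of the effective viscosity [4].

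In Sec. 2 we formulate the problem and reduce both unknowns to a polarization field. In Sec. 3 we prove a weighted summability estimate and derive the convergence rates (Theorem 5). In Sec. 4 we construct the arrangement and prove the matching lower bounds (Theorem 9). The two theorems also give the sharp summability exponent of the Taylor coefficients for algebraic weights. Sec. 5 contains conclusions.

## 2. Affine parametric Stokes problems

### 2.1. Saddle point formulation

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Let $\mathcal V=H_0^1(D)^d$, let $\mathcal Q$ consist of the functions in $L^2(D)$ with mean zero, and let $\nabla^s$ denote the symmetric gradient. Given $f\in\mathcal V'$, we seek $(u,p)\in\mathcal V\times\mathcal Q$ with

$$
\int_D 2\kappa\,\nabla^su:\nabla^sv-\int_D p\,\nabla\cdot v=f(v)\quad\forall v\in\mathcal V,
\qquad \nabla\cdot u=0. \tag{1}
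$$

This problem is well posed when $\kappa$ lies between two positive constants [5]. We write $(u_0,p_0)$ for the solution with $\kappa=1$ and set $e_0=\nabla^su_0$.

**Assumption 1.** There is an open ball $\Omega$ with $\overline\Omega\subset D$ such that $f$ is real analytic near $\overline\Omega$ and $e_0\not\equiv0$ in $\Omega$.

Since $\Delta^2u_0=\nabla(\nabla\cdot f)-\Delta f$, the strain $e_0$ is analytic near $\overline\Omega$. The condition $e_0\not\equiv0$ is used only for the lower bounds.

### 2.2. Affine parametrization

Let $U=[-1,1]^{\mathbb N}$, let $\chi_j$ be the characteristic function of a set $D_j$, and let

$$
\kappa(x,y)=1+\sum_{j\ge1}y_jw_j\chi_j(x),\qquad y\in U. \tag{2}
$$

**Assumption 2.** The drops $D_j=B(x_j,R_j)$ are open balls. The doubled balls $B(x_j,2R_j)$ are pairwise disjoint and lie in $\Omega$. For some $\beta>0$ we have $|D_j|\asymp j^{-1-2\beta}$.

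**Assumption 3.** We have $0<w_j<1$, and one of the following holds:

- (A) $w_j\asymp j^{-\alpha}$ with $\alpha>0$;
- (L) $w_j\asymp(\log ej)^{-\gamma}$ with $\gamma>0$. In this case we set $\alpha=0$.

**Remark 2.1.** In case (A), Assumption 4 of [6] holds with every summability exponent $t>1/\alpha$, which gives the rates quoted in the introduction. In case (L), neither of the two sparsity assumptions of [6] holds.

Constants $c,C>0$ may depend on the data in Assumptions 1–3 and on fixed auxiliary exponents and sequences.

### 2.3. Reduction to the polarization

Let $\mathbb S$ be the space of symmetric traceless $d\times d$ matrices. Let $\Gamma$ be the orthogonal projection in $L^2(D;\mathbb S)$ onto the strains of the divergence-free fields in $\mathcal V$. Unlabelled norms of fields and operators refer to $L^2$.

Write $Z=Z(y)$ for multiplication by $\kappa-1$. Set $e=\nabla^su$, and define the polarization $\sigma=Ze$. Testing (1) with divergence-free fields gives $e=e_0-\Gamma\sigma$, so that

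$$
e=(I+\Gamma Z)^{-1}e_0,\qquad \sigma=\sum_{k\ge1}(-Z\Gamma)^{k-1}Ze_0. \tag{3}
$$

These formulas extend to complex parameters $z$ with $\sup_j|z_j|w_j<1$. The pair $(u-u_0,p-p_0)$ solves (1) with viscosity $1$ and force $v\mapsto-2\int\sigma:\nabla^sv$. Hence there are bounded linear maps $\mathcal R_u,\mathcal R_p$, independent of $y$, with

$$
\psi(y)=\psi_0+\mathcal R_\psi\sigma(y),\qquad \psi\in\{u,p\}. \tag{4}
$$

**Lemma 1.** *The compression of $\Gamma$ to $\Omega$ is bounded on $L^q(\Omega;\mathbb S)$ for $2\le q<\infty$. Outside the support of $\sigma$, the field $\Gamma\sigma$ is biharmonic and is given by the kernel $\Gamma(x,x')=K(x-x')+H(x,x')$. Here $H$ is real analytic in $D\times D$ and, with $\hat x=x/|x|$ and a constant $c_d>0$,*

$$
K(x)\tau=\frac{c_d}{|x|^d}\Big[(\hat x\cdot\tau\hat x)\big(I-(d+2)\hat x\hat x^T\big)+\hat x(\tau\hat x)^T+(\tau\hat x)\hat x^T\Big]. \tag{5}
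$$

*Proof.* The corresponding projection $\Gamma_0$ on $\mathbb R^d$ is a Fourier multiplier that is homogeneous of degree zero and smooth away from the origin. It is therefore bounded on $L^q$. We have $\Gamma_0\sigma=\nabla^sv$, where $-\Delta v+\nabla\pi=-2\nabla\cdot\sigma$ and $\nabla\cdot v=0$. For $\sigma=\tau\delta_0$, differentiating the Stokeslet gives the stresslet $v=c_d\,x(x\cdot\tau x)/|x|^{d+2}$, whose strain is (5).

On $L^2(D;\mathbb S)$ the operator $H=\Gamma-\Gamma_0$ is self-adjoint. Its range consists of strains of homogeneous Stokes solutions, and these are biharmonic. Its distribution kernel thus solves the elliptic equation $(\Delta_x^2+\Delta_{x'}^2)H=0$ and is analytic. ∎

By Assumption 1 we can fix $x_*\in\Omega$ and a unit vector $\mathbf n$ such that

$$
g:e_0(x_*)\ne0,\qquad g=\mathbf n\mathbf n^T-I/d.
$$

We take $\mathbf n$ as the first coordinate direction. By (5), the map $K(\mathbf n)=K(-\mathbf n)$ is symmetric on $\mathbb S$. Its eigenvalues are $-(d-1)c_d$ on $g$, $c_d$ on the matrices $\mathbf n\mathbf m^T+\mathbf m\mathbf n^T$ with $\mathbf m\perp\mathbf n$, and $0$ on their orthogonal complement. In particular,

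$$
K(\mathbf n)g=-\|K(\mathbf n)\|\,g. \tag{6}
$$

By (4), upper bounds for $\sigma$ apply to both unknowns. The next lemma does the same for lower bounds.

**Lemma 2.** *For each $\psi\in\{u,p\}$ there is a bounded linear map $\Pi_\psi$ into $\ell^2(\mathbb N)$, independent of $y$, such that*

$$
\Pi_\psi(\psi(y)-\psi_0)=S(y):=\Big(|D_j|^{-1/2}\int_{D_j}\sigma(y):g\Big)_{j\ge1}.
$$

*Proof.* Choose smooth fields $v^u,v^p$ that are compactly supported in $B(0,2)$ and equal $gx$ in $B(0,1)$, with $v^u$ divergence free and $v^p$ a gradient. They are obtained by cutting off a stream function or vector potential of $gx$, and the potential $x\cdot gx/2$, respectively. Testing with $v_j(x)=R_jv^\psi((x-x_j)/R_j)$ gives

$$
\int_D2\nabla^s(u-u_0):\nabla^sv_j-\int_D(p-p_0)\nabla\cdot v_j=-2\int_{D_j}\sigma:g.
$$

For $\psi=u$ the second integral vanishes. For $\psi=p$ the first one vanishes, because $\int\nabla^sv:\nabla^2\phi=\int(\nabla\cdot v)\Delta\phi$ for compactly supported $\phi$. The remaining integral, suitably normalized, defines $\Pi_\psi$. This map is bounded since $|\nabla v_j|\le C$ and the doubled balls are disjoint. ∎

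## 3. Sparse polynomial approximations

Let $\mathcal F$ be the set of finitely supported multi-indices. For $\psi\in\{u,p\}$, set $t^\psi_\nu=\partial^\nu\psi(0)/\nu!$ and $T_\Lambda\psi=\sum_{\nu\in\Lambda}t_\nu^\psi y^\nu$. With norms and coefficients in $\mathcal V$ or $\mathcal Q$, define

$$
\begin{aligned}
E_N^{\rm T}(\psi)&=\inf_{|\Lambda|\le N}\ \sup_{y\in U}\|\psi(y)-T_\Lambda\psi(y)\|,\\
E_N^{\rm P}(\psi)&=\inf_{|\Lambda|\le N}\ \inf_{(c_\nu)}\ \sup_{y\in U}\Big\|\psi(y)-\sum_{\nu\in\Lambda}c_\nu y^\nu\Big\|,\\
E_N^{\rm W}(\psi)&=\inf_{\dim X\le N}\ \sup_{y\in U}\operatorname{dist}(\psi(y),X).
\end{aligned}
$$

Clearly $E_N^{\rm W}\le E_N^{\rm P}\le E_N^{\rm T}$. The corresponding exponents $r^{\rm T}(\psi),r^{\rm P}(\psi),r^{\rm W}(\psi)$ are the suprema of all $r\ge0$ for which the error is $O(N^{-r})$. We also put

$$
r_*=\begin{cases}\alpha+\min\{\beta,1/2\}&\text{in case (A)},\\ \min\{\beta,1/2,\gamma/2\}&\text{in case (L)}.\end{cases}
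$$

We first estimate the Taylor coefficients $\sigma_\nu$ of the polarization drop by drop. We then convert these estimates into sparse polynomials by sampling.

### 3.1. Weighted summability

For $\ell\ge0$, let $\mathcal F_\ell$ consist of the $\nu\ne0$ whose largest active index lies in $[2^\ell,2^{\ell+1})$, and let

$$
\sigma^\ell(z)=\sum_{\nu\in\mathcal F_\ell}\sigma_\nu z^\nu .
$$

This function depends on fewer than $2^{\ell+1}$ variables and is supported in the corresponding drops. Since $w_j\to0$, we have $\sigma=\sum_\ell\sigma^\ell$ uniformly on $U$.

For a series $P=\sum c_\nu y^\nu$ with coefficients supported in the drops, and a positive sequence $\rho$, define

$$
[P]_\rho=\Big(\sum_{i\ge1}\Big(\sum_\nu\rho^\nu\|\chi_ic_\nu\|\Big)^2\Big)^{1/2}.
$$

We write $[P]$ when $\rho\equiv1$. This number dominates both $\sup_U\|P\|$ and the $\ell^2$ norm of $(\|c_\nu\|)$.

**Lemma 3.** *Let $\rho_j>0$ and $v_j=\rho_jw_j$, and suppose that $\sup_jv_j<1$.*

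*(a) If $v_j\to0$, then for every $\beta'<\beta$,*

$$
\|\sigma^\ell(z)\|\le C2^{-\beta'\ell}\sup_{j\ge2^\ell}v_j\qquad\text{whenever }|z_j|\le\rho_j\text{ for all }j.
$$

*(b) If $v_j\le C(\log ej)^{-1-\delta}$ for some $\delta>0$, then $[\sigma^\ell]_\rho\le C2^{-\beta\ell}$.*

*Proof.* Subscripts on $Z$ restrict the range of $j$.

(a) Let $z'$ and $z''$ be the truncations of $z$ to $j<2^\ell$ and $j<2^{\ell+1}$. By (3),

$$
\sigma^\ell(z)=(I+Z(z'')\Gamma)^{-1}\big(Z(z'')-Z(z')\big)e(z').
$$

Fix $2<q<\infty$, and choose $J$ so that $\Gamma Z_{>J}$ has norm at most $1/2$ on $L^2(\Omega)$ and on $L^q(\Omega)$. On $\Omega_J=\bigcup_{j>J}D_j$ we have

$$
e+\Gamma Z_{>J}e=e_0-\Gamma Z_{\le J}e.
$$

The right side is bounded pointwise, uniformly in the parameters, because $\Omega_J$ has positive distance from the first $J$ drops. The Neumann series gives $\|e(z')\|_{L^q(\Omega_J)}\le C$.

The drops with $j\ge2^\ell$ have total volume $O(2^{-2\beta\ell})$. Hölder's inequality, with $q$ large, proves the claim for $2^\ell>J$. The finitely many remaining levels are absorbed in $C$.

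(b) We compress all operators to the union of the drops. For an operator $T$, let $|T|$ be the matrix with entries $\|\chi_iT\chi_j\|$. Then $|TT'|\le|T||T'|$ entrywise. Put $\mu_j=|D_j|^{1/2}$ and, for nonnegative matrices,

$$
\|M\|_*=\max\Big\{\sup_i\sum_jM_{ij}\frac{\mu_j}{\mu_i},\ \sup_j\sum_iM_{ij}\frac{\mu_i}{\mu_j}\Big\}.
$$

This norm is submultiplicative, and by Schur's test it dominates the operator norm on $\ell^2$.

*Step 1: the tail is small.* By Lemma 1, $|\Gamma|_{ij}\le C\mu_i\mu_j|x_i-x_j|^{-d}$ for $i\ne j$, and $|\Gamma|_{jj}\le1$. The radii decay polynomially, so comparison with the integral of $|x|^{-d}$ over an annulus gives

$$
\sum_{i\ne j}\frac{|D_i|}{|x_i-x_j|^d}\le C\log(ej),\qquad
\sum_{j\le n,\ j\ne i}\frac{|D_j|}{|x_i-x_j|^d}\le C\log(en).
$$

Let $V_J=\operatorname{diag}(v_j1_{j>J})$. The first inequality bounds the weighted column sums of $|\Gamma|V_J$ by $C\sup_{j>J}v_j\log(ej)$. By the second, the indices with $2^l\le\log(ej)<2^{l+1}$ contribute $O(2^{-\delta l})$ to each weighted row sum. Hence

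$$
\||\Gamma|V_0\|_*<\infty,\qquad \lim_{J\to\infty}\||\Gamma|V_J\|_*=0. \tag{7}
$$

*Step 2: a uniform resolvent bound.* Fix $J_1$ with $\||\Gamma|V_{J_1}\|_*\le1/2$. For $|z_j|\le\rho_j$, put

$$
W=(I+\Gamma Z)^{-1},\qquad W_1=(I+\Gamma Z_{>J_1})^{-1},\qquad T=\Gamma Z_{\le J_1}.
$$

Then $\||W_1|\|_*\le2$ and $\||T|\|_*\le C$. With $\chi=\sum_{j\le J_1}\chi_j$, two applications of the resolvent identity give

$$
W=W_1-W_1TW_1+W_1T(\chi WT)W_1.
$$

The only nonzero blocks of $\chi WT$ have $i,j\le J_1$, and each has norm at most $(1-\sup v_j)^{-1}$. Therefore $\||W|\|_*\le C_1$, uniformly in $z$.

*Step 3: expansion in the tail variables.* By (7), choose $J_2$ with $C_1\||\Gamma|V_{J_2}\|_*\le1/2$. Freeze $z_1,\dots,z_{J_2}$, and now let $W=(I+\Gamma Z_{\le J_2})^{-1}$. Then

$$
e=\sum_{k\ge0}(-W\Gamma Z_{>J_2})^kWe_0.
$$

Put $M=|W||\Gamma|V_{J_2}$, so that $\|M\|_*\le1/2$. Since $e_0$ is bounded on $\Omega$, we have $\|\chi_jWe_0\|\le C\mu_j$.

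Expand $\chi_ie$ in the variables $z_j$ with $j>J_2$. The $\rho$-weighted sum of the norms of its coefficients is at most

$$
C\big((I-M)^{-1}\mu\big)_i\le C\mu_i.
$$

If $2^\ell>J_2$, the terms that contain a variable with index $j\ge2^\ell$ contribute at most the $i$th entry of

$$
C(I-M)^{-1}M\,1_{j\ge2^\ell}\,(I-M)^{-1}\mu .
$$

This vector has $\ell^2$ norm at most $C\|1_{j\ge2^\ell}\mu\|_{\ell^2}\le C2^{-\beta\ell}$.

We have $\chi_i\sigma=z_iw_i\chi_ie$. Use the first bound when $i\ge2^\ell$ or $2^\ell\le J_2$, and the second otherwise. This proves the analogue of (b) for the expansion in the tail variables, uniformly in the frozen ones.

Finally, apply Steps 1–3 with $(1+\eta)\rho$ in place of $\rho$, for a small $\eta>0$. Cauchy's formula in the frozen variables and Minkowski's inequality give (b), with the additional factor $\sum_{\nu'\in\mathbb N_0^{J_2}}(1+\eta)^{-|\nu'|}<\infty$. ∎

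### 3.2. Sparsification by sampling

We apply Maurey's argument [14] separately on each drop. We use the following case of [13, Theorem 3.5]. If $\xi_l$ are independent centered random vectors in a Hilbert space and $\|\xi_l\|\le b_l$, then

$$
\mathbb P\Big(\Big\|\sum_l\xi_l\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_lb_l^2}\Big). \tag{8}
$$

**Lemma 4.** *Let $P=\sum c_\nu y^\nu$ be a polynomial of degree at most $n\ge1$ in $J$ variables, with coefficients supported in $J$ drops, and let $[P]\le M$. For every $\epsilon>0$ there is a polynomial $\widetilde P$ with $\sup_U\|P-\widetilde P\|\le\epsilon$ that uses at most*

$$
CJ\,(1+M^2/\epsilon^2)\log(2+nM/\epsilon)
$$

*monomials, all of which occur in $P$.*

*Proof.* Let $M_i=\sum_\nu\|\chi_ic_\nu\|$, ignoring drops with $M_i=0$. For a number $N$ to be chosen, let $N_i=\lceil NM_i^2/M^2\rceil$. Independently for each $i$, draw $N_i$ independent indices with probabilities $\|\chi_ic_\nu\|/M_i$. Let $\widetilde P_i$ be the mean of the corresponding terms $M_i\,y^\nu\chi_ic_\nu/\|\chi_ic_\nu\|$. Then $\widetilde P=\sum_i\widetilde P_i$ has at most $N+J$ terms.

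Fix $y$. The error $X_i=\widetilde P_i(y)-\chi_iP(y)$ is a sum of $N_i$ independent centered vectors of norm at most $2M_i/N_i$. By (8),

$$
\mathbb P(\|X_i\|\ge x)\le2e^{-Nx^2/(8M^2)},\qquad\text{so}\qquad \mathbb E\,e^{N\|X_i\|^2/(16M^2)}\le3.
$$

The $X_i$ are independent and have disjoint supports. Hence

$$
\mathbb P\big(\|\widetilde P(y)-P(y)\|\ge\epsilon/2\big)\le3^Je^{-N\epsilon^2/(64M^2)}.
$$

The map $\widetilde P-P$ is $2nM$-Lipschitz for the maximum norm of $y$. It therefore suffices to obtain the error $\epsilon/2$ on a net of at most $(2+4nM/\epsilon)^J$ points. A union bound succeeds for $N=\lceil65JM^2\epsilon^{-2}\log(6+12nM/\epsilon)\rceil$. ∎

### 3.3. Dimension-independent convergence

**Theorem 5.** *Under Assumptions 1–3, for all positions of the drops and for $\psi\in\{u,p\}$,*

$$
r^{\rm T}(\psi)\ge\alpha,\qquad r^{\rm P}(\psi)\ge r_*,\qquad r^{\rm W}(\psi)\ge\alpha+\beta.
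$$

*The first two bounds hold with downward closed index sets that are common to $u$ and $p$. In case (A), moreover, $(\|t^\psi_\nu\|)\in\ell^s(\mathcal F)$ whenever $0<1/s<r_*+1/2$.*

*Proof.* By (4), it suffices to treat $\sigma$.

*Taylor truncations.* Only case (A) needs proof. Fix $0<\alpha'<\alpha$ and $t>1/\alpha'$. Let $\rho_j=w_j^{-\alpha'/\alpha}$, so that $\rho_j>1$ and $\rho_j\asymp j^{\alpha'}$. The set $\Lambda_Y=\{\nu:\rho^\nu\le Y\}$ is downward closed, and

$$
|\Lambda_Y|\le Y^t\prod_j(1-\rho_j^{-t})^{-1}\le CY^t.
$$

By Lemma 3(b), truncation to $\Lambda_Y$ has error at most $Y^{-1}\sum_\ell[\sigma^\ell]_\rho\le C/Y$. Letting $\alpha'\to\alpha$ and $t\to1/\alpha$ gives $r^{\rm T}\ge\alpha$.

*Polynomials in case (A).* Let $\beta_*=\min\{\beta,1/2\}$. For $n\ge2$, set $Y=n^{\alpha'}$ and $\epsilon=n^{-\alpha'-\beta_*}$. Discard all terms with $\rho^\nu>1/\epsilon$ and all levels with $2^\ell>n$. Since $\rho^\nu\ge c2^{\alpha'\ell}$ on $\mathcal F_\ell$, this costs $O(\epsilon)$ in the norm $[\,\cdot\,]$.

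Keep the remaining terms in $\Lambda_Y$ unchanged. The other terms of level $\ell$ form a polynomial $P_\ell$ of degree $O(\log n)$, and

$$
[P_\ell]\le C2^{-\beta\ell}/Y\le C\epsilon\,(n/2^\ell)^{1/2}. \tag{9}
$$

By Lemma 4, it is approximated within $\epsilon$ by $O(n\log n)$ terms. In total we obtain error $O(\epsilon\log n)$ with $O(n^{t\alpha'}+n\log^2n)$ terms. This gives $r^{\rm P}\ge\alpha+\beta_*$.

*Summability.* We count the coefficients of norm greater than $\epsilon n^{-1/2}$. There are $O(n^{t\alpha'})$ of them in $\Lambda_Y$. By (9) and Cauchy–Schwarz, the coefficients of each $P_\ell$ have $\ell^1$ norm $O(\epsilon n^{1/2})$, so each $P_\ell$ contributes $O(n)$. The discarded coefficients have $\ell^2$ norm $O(\epsilon)$ and also contribute $O(n)$. Letting $\alpha'\to\alpha$ and $t\alpha'\to1$ proves the summability claim.

*Polynomials in case (L).* Fix $0<r<r_*$ and $2r<\gamma'<\gamma$. Choose $\vartheta>1$ with $\vartheta\sup w_j<1$. Then choose integers $n_j\ge1$ such that

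$$
\varrho_j:=\vartheta^{n_j}\asymp(\log ej)^{\gamma'},\qquad \sup_j\varrho_jw_j<1.
$$

Since $r<\beta$, Lemma 3(a) bounds the holomorphic function $\zeta\mapsto\sigma^\ell((\zeta^{n_j}y_j)_j)$ by $C2^{-r\ell}$ for $|\zeta|\le\vartheta$ and $y\in U$. By Cauchy's estimate in $\zeta$, discarding the terms of $\sigma^\ell$ with $\varrho^\nu>Y$ costs at most $C2^{-r\ell}/Y$, uniformly on $U$.

Given $0<\epsilon<1/2$, discard the levels with $2^{-r\ell}<\epsilon$, at total cost $O(\epsilon)$. Truncate each other level at $Y_\ell=2^{-r\ell}/\epsilon$. This gives a polynomial $P_\ell$ of degree $O(\log(1/\epsilon))$, with error $O(\epsilon)$.

Now put $\rho_j=\varrho_j^{1-1/(2r)}$. We have $\rho_j<1$ because $r<1/2$. Lemma 3(b) applies because $\gamma-\gamma'+\gamma'/(2r)>1$. It yields

$$
[P_\ell]\le Y_\ell^{1/(2r)-1}[\sigma^\ell]_\rho\le C\epsilon\,Y_\ell^{1/(2r)}.
$$

By Lemma 4, $P_\ell$ is approximated within $\epsilon$ by

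$$
C2^\ell Y_\ell^{1/r}\log(1/\epsilon)=C\epsilon^{-1/r}\log(1/\epsilon)
$$

terms. There are $O(\log(1/\epsilon))$ levels, so $r^{\rm P}\ge r$.

*Downward closure.* If $\varrho_j>1$ and $\varrho_j\to\infty$, then $\prod_j(1+\nu_j)\le C_\eta\varrho^{\eta\nu}$ for every $\eta>0$. All indices used above satisfy $\varrho^\nu\le1/\epsilon$, where $\varrho=\rho$ in case (A). Downward closure therefore multiplies their number by at most $C_\eta\epsilon^{-\eta}$, which does not change the exponent.

*Widths.* By Lemma 3(a) with $\rho\equiv1$, setting $y_j=0$ for $j\ge J=2^\ell$ costs $O(J^{-\alpha-\beta'})$. With $\Gamma_j=\chi_j\Gamma\chi_j$ we have

$$
\chi_j\sigma=y_jw_j(I+y_jw_j\Gamma_j)^{-1}\chi_j\big(e_0-\Gamma(1-\chi_j)\sigma\big).
$$

The field $\Gamma(1-\chi_j)\sigma$ is biharmonic in $B(x_j,2R_j)$ and has bounded $L^2$ norm. By interior estimates and scaling, the last bracket is approximated in $L^2(D_j)$ by polynomials of degree $n$ with error $C_mn^{-m}$, for every $m$.

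Truncate the Neumann series of the inverse after $n$ terms. Then $\chi_j\sigma(y)$ is within $C_mn^{-m}$ of a space of dimension $O(n^{d+1})$ that does not depend on $y$. Take $n=\lceil J^\eta\rceil$ and $m$ large. This gives error $O(J^{-\alpha-\beta'})$ in dimension $O(J^{1+(d+1)\eta})$. Let $\eta\to0$ and $\beta'\to\beta$. ∎

## 4. Lower bounds

### 4.1. A clustered arrangement

For $L\ge0$, let $h=h_L=c_02^{-(1+2\beta)L}$. Give the drops with $2^{dL}\le j<2^{d(L+1)}$ the radius $h/4$. Place their centers on a lattice of spacing $h$, parallel to the coordinate axes and with $2^{L+1}$ sites per side, so that they fill a sublattice with $2^L$ sites per side. We call this sublattice the $L$th *cluster*.

The doubled balls of generation $L$ are disjoint and fit in a cube of side $2c_02^{-2\beta L}$. Place these cubes in a row that converges to $x_*$. For small $c_0$, Assumption 2 holds, and the $L$th cluster lies within distance $C2^{-2\beta L}$ of $x_*$.

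From now on $L$ is large and $J=2^{dL}$. We identify the drops of the cluster with $\{0,\dots,2^L-1\}^d$ and set all other parameters to zero. By restricting and rescaling the remaining parameters, we replace their weights by the smallest one, $w$. These operations preserve $N$-term polynomials and Taylor truncations, and they increase neither errors nor Taylor coefficients. We have

$$
Jh^d\asymp J^{-2\beta},\qquad w\asymp J^{-\alpha}\ \text{ in case (A)},\qquad w\asymp L^{-\gamma}\ \text{ in case (L)}.
$$

Let $G(y)=\int_D\sigma(y):g$, which is a bounded linear functional of $S(y)$. Denote by $S_k$ and $G_k$ the homogeneous parts of degree $k$. By (3), they are $O(w^k)$ on the complex unit polydisc, and so is each of their coefficients.

For a set $A$ of $k$ drops, the coefficient of $y^A=\prod_{j\in A}y_j$ in $G_k$ is

$$
G_A=w^k\int_{\prod_{j\in A}D_j}\mathcal G, \tag{10}
$$

where, with a sum over all permutations,

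$$
\mathcal G(z_1,\dots,z_k)=(-1)^{k-1}\sum_\pi g:\Gamma(z_{\pi(k)},z_{\pi(k-1)})\cdots\Gamma(z_{\pi(2)},z_{\pi(1)})\,e_0(z_{\pi(1)}).
$$

### 4.2. Coefficients of high order

We must rule out cancellation in (10), and we can afford to lose only a factor $c^k$. By (6), there is no cancellation at collinear points. The following lemma transfers such information from one point to a weighted average.

**Lemma 6.** *Let $I_l=\{0,1/n_l,\dots,1-1/n_l\}$ with integers $n_l\ge1$, for $l=1,\dots,b$. Let $\Phi$ be holomorphic near the closed polydisc of radius $8$ in $\mathbb C^b$, and bounded there by $C_0^b|\Phi(0)|$. Then there are functions $\phi_l:I_l\to[-1,1]$ with*

$$
\Big|\operatorname*{avg}_{\zeta\in\prod I_l}\Phi(\zeta)\prod_l\phi_l(\zeta_l)\Big|\ge c^b|\Phi(0)|,
$$

*where $c>0$ depends only on $C_0$.*

*Proof.* Every real polynomial $P$ of degree at most $i$ satisfies

$$
|P(0)|\le16(i+1)^2\operatorname*{avg}_{I_l}|P|.
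$$

This is trivial for $n_l\le16(i+1)^2$. Otherwise, Markov's inequality gives $|P|\ge\frac12\max_{[0,1]}|P|$ on an interval of length $1/(4(i+1)^2)$. That interval contains at least $n_l/(8(i+1)^2)$ points of $I_l$.

By duality there is a density $\theta_{l,i}$ on $I_l$, bounded by $16(i+1)^2$, that reproduces $P(0)$ for all such $P$. Put $\theta_{l,-1}=0$ and $\delta_{l,i}=\theta_{l,i}-\theta_{l,i-1}$. Then $|\delta_{l,i}|\le72\cdot2^i$, and $\delta_{l,i}$ annihilates polynomials of degree less than $i$.

For $\mathbf i\in\mathbb N_0^b$, let $c_{\mathbf i}=\operatorname{avg}(\Phi\prod_l\delta_{l,i_l})$. Cauchy's estimates give

$$
|c_{\mathbf i}|\le(83C_0)^b\,4^{-|\mathbf i|}|\Phi(0)|,\qquad
\sum_{\mathbf i}c_{\mathbf i}=\lim_{i\to\infty}\operatorname{avg}\Big(\Phi\prod_l\theta_{l,i}\Big)=\Phi(0).
$$

The terms with $|\mathbf i|>Mb$ sum to at most $(166C_02^{-M})^b|\Phi(0)|$. This is at most $|\Phi(0)|/2$ for a suitable integer $M=M(C_0)$. There are at most $2^{(M+1)b}$ other terms, so one of them has modulus at least $2^{-(M+1)b-1}|\Phi(0)|$. For this term take $\phi_l=\delta_{l,i_l}/(72\cdot2^{i_l})$. ∎

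We next organize sets of drops by their mutual distances. Let $B$ be a large fixed integer, chosen in the proof of Lemma 7. A *cube of level $a$* is a set $B^a\mathbf m+\{0,\dots,B^a-1\}^d$ with $\mathbf m\in\mathbb Z^d$. For such a cube $Q$ with $a\ge1$, let $Q^-$ be the cube of level $a-1$ with the same lower corner, and let $Q^+=Q^-+(B-1)B^{a-1}\mathbf n$.

Let $q,m\ge1$ with $k=qm\le L^3$. Let $a_0$ be the largest integer with $mB^{a_0}\le2^L$, so that $a_0\asymp L$, and assume $q\le a_0/2$. Choose $m$ consecutive cubes $Q_{1,0},\dots,Q_{m,0}$ of level $a_0$ along the first axis of the cluster.

A *pattern* $\mathbf a$ is a choice, for each $i=1,\dots,m$, of integers

$$
a_0=a_{i,0}>a_{i,1}>\dots>a_{i,q-1}\ge a_0/2.
$$

The number of patterns is

$$
N_*=\binom{\lfloor a_0/2\rfloor}{q-1}^m. \tag{11}
$$

An *$\mathbf a$-tuple* is a set of $k$ drops $j_{i,s}$ obtained as follows. For each $i$ and for $s=1,\dots,q-1$, choose a cube $Q_{i,s}\subset Q_{i,s-1}^+$ of level $a_{i,s}$ and a drop $j_{i,s}\in Q_{i,s}^-$. Finally choose $j_{i,q}\in Q_{i,q-1}^+$. For $q=1$ there is one pattern, and a tuple consists of one drop from each $Q_{i,0}^+$.

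For a fixed pattern, let $X_{i,s}$ be the set of possible values of $j_{i,s}$. These sets are pairwise disjoint. The number of $\mathbf a$-tuples is

$$
n_{\mathbf a}=\prod_{i=1}^m\Big(B^{d(1-2q)}\prod_{s=0}^{q-1}B^{da_{i,s}}\Big)\ge c^k(J/m^d)^m. \tag{12}
$$

In the next two lemmas, the constants and the lower threshold on $L$ are independent of $q$, $m$ and $\mathbf a$.

**Lemma 7.** *For each pattern there are a number $\Delta_{\mathbf a}\ge(cw)^kJ^{-2\beta}$ and a vector $\varphi\in[-1,1]^J$ such that, with $A$ ranging over the $\mathbf a$-tuples,*

$$
\max_A|G_A|\le C^k\frac{\Delta_{\mathbf a}}{n_{\mathbf a}},\qquad
\Big|\sum_AG_A\varphi^A\Big|\ge c^k\Delta_{\mathbf a}. \tag{13}
$$

*Proof.* A tuple is specified by the offsets, measured from lower corners, of $Q_{i,s}$ in $Q_{i,s-1}^+$, of $j_{i,s}$ in $Q_{i,s}^-$, and of $j_{i,q}$ in $Q_{i,q-1}^+$. Divide each offset by the side length of the containing cube. This identifies the tuples with a grid $\prod I_l$ as in Lemma 6, with $b=(2q-1)md\in[k,2dk]$ coordinates $\zeta_l$. The centers of the drops are affine functions of $\zeta$.

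For $\zeta=0$, the centers $\xi_1,\dots,\xi_k$ lie on a line parallel to $\mathbf n$. Put

$$
\Sigma=\sum_\pi\prod_{l=1}^{k-1}\frac{\|K(\mathbf n)\|}{|\xi_{\pi(l+1)}-\xi_{\pi(l)}|^d}.
$$

Suppose that $z_1,\dots,z_k\in\mathbb C^d$ satisfy

$$
|z_l-x_*|\le\eta,\qquad |(z_l-z_{l'})-(\xi_l-\xi_{l'})|\le\eta|\xi_l-\xi_{l'}|. \tag{14}
$$

If $\eta$ is below a constant $\eta_0$, then Lemma 1 provides holomorphic extensions with

$$
\Gamma(z_l,z_{l'})=|\xi_l-\xi_{l'}|^{-d}\big(K(\mathbf n)+O(\eta)\big),\qquad e_0(z_l)=e_0(x_*)+O(\eta).
$$

By (6) and the symmetry of $K(\mathbf n)$,

$$
\big|\mathcal G(z)-\Sigma\,g:e_0(x_*)\big|\le C\Sigma\big((1+C\eta)^k-1\big). \tag{15}
$$

Now let $\zeta$ be complex, with $|\zeta_l|\le8$. For $s<s'$, the difference $j_{i,s'}-j_{i,s}$ has length at least $(B-1)B^{a_{i,s}-1}$ at $\zeta=0$. It depends only on the offsets inside $Q_{i,s}^\pm$. Summing a geometric series, we see that it varies by at most $CB^{a_{i,s}-1}$, with $C$ depending only on $d$. The same estimates hold with $a_0$ for drops with different $i$.

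Moving the points within their drops adds a relative error $O(B^{-a_0/2})$. Thus, for $B$ fixed large enough and $L$ large, (14) holds with $\eta=\eta_0$ throughout the polydisc. At $\zeta=0$ it holds with $\eta=O(B^{-a_0/2}+2^{-2\beta L})=o(L^{-3})$.

Let $\Phi(\zeta)$ be the mean of $\mathcal G$ over balls of radius $h/4$ translated to these centers. By (15), $|\Phi|\le C^k\Sigma$ on the polydisc and $|\Phi(0)|\ge c\Sigma$. Set

$$
\Delta_{\mathbf a}=w^k|B(0,h/4)|^k\,n_{\mathbf a}\Sigma.
$$

The first inequality in (13) follows from (10). For the second, apply Lemma 6. Each offset is determined by a single drop $j_{i,s}$ of the tuple, and the sets $X_{i,s}$ are disjoint. Hence the weight $\prod_l\phi_l(\zeta_l)$ has the form $\varphi^A$ with $\varphi\in[-1,1]^J$.

Finally, keep in $\Sigma$ only the permutation that lists the points along the line. Its steps have lengths at most $hB^{a_{i,s}}$, $1\le s<q$, within $Q_{i,0}$, and at most $hB^{a_0}$ between consecutive cubes. By (12),

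$$
\Delta_{\mathbf a}\ge(cw)^k(hB^{a_0})^d\ge(cw)^kJh^d(Bm)^{-d}\ge(c'w)^kJ^{-2\beta}.\qquad ∎
$$

### 4.3. Testing sparse polynomials

We associate a test functional with each pattern. The function $G_k$ responds to all of them, whereas the total response of a single monomial is at most one.

**Lemma 8.** *There is $c_1>0$ with the following property. Let $N\le c_1^k(J/m^d)^m$ and $\Delta=(c_1w)^kJ^{-2\beta}$. Then every polynomial $P$ with at most $N$ terms satisfies*

$$
\max_{y\in\{-1,1\}^J}|G_k(y)-P(y)|\ge\frac{\Delta}{1+\sqrt N/N_*}. \tag{16}
$$

*If $P$ consists of at most $N$ terms of $G_k$, the left side is at least $\Delta$.*

*Proof.* Reduce all polynomials by $y_j^2=1$. This does not increase the number of terms, and it leaves the coefficients $G_A$ with $|A|=k$ unchanged. We use $G_A$ and $P_A$ for all coefficients of the reduced polynomials.

Fix a pattern, and take $\varphi$ from Lemma 7. Attach independent uniform signs $\tau_Q$ to the cubes $Q\subset Q_{i,0}$ of levels $a_{i,0},\dots,a_{i,q-1}$. For $j\in X_{i,s}$, let $Q'$ and $Q''$ be the cubes of levels $a_{i,s-1}$ and $a_{i,s}$ that contain $j$, and put

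$$
Y_j=\tfrac12\varphi_j\tau_{Q'}\tau_{Q''}.
$$

The last factor is omitted when $s=q$. Put $Y_j=0$ for all other $j$. For multilinear $F$, define

$$
\mathcal L_{\mathbf a}F=\mathbb E\Big[F(Y)\prod_{i=1}^m\tau_{Q_{i,0}}\Big].
$$

Multilinearity gives $|\mathcal L_{\mathbf a}F|\le\max_{\{-1,1\}^J}|F|$. Also $|\mathcal L_{\mathbf a}y^A|\le2^{-|A|}$ for every set $A$, and $\mathcal L_{\mathbf a}y^A=2^{-k}\varphi^A$ if $A$ is an $\mathbf a$-tuple.

We claim that $\mathcal L_{\mathbf a}y^A=0$ unless $A$ contains an $\mathbf a$-tuple. If the expectation is nonzero, every sign occurs to an even power. Thus $|A\cap X_{i,1}|$ is odd for each $i$. Moreover, for $1\le s<q$ and every cube $Q$ of level $a_{i,s}$, the numbers $|A\cap X_{i,s}\cap Q|$ and $|A\cap X_{i,s+1}\cap Q|$ have the same parity.

Suppose that $s<q$ and that $Q_{i,s-1}$ contains an odd number of points of $A\cap X_{i,s}$. Then so does some cube $Q_{i,s}\subset Q_{i,s-1}^+$ of level $a_{i,s}$. Choose $j_{i,s}$ among these points. By the parity condition, $Q_{i,s}$ contains an odd number of points of $A\cap X_{i,s+1}$. Induction on $s$ produces an $\mathbf a$-tuple in $A$, which proves the claim.

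If $A$ contains an $\mathbf a$-tuple and $1\le s<q$, then $A\cap Q_{i,0}$ meets more cubes of level $a_{i,s}-1$ than of level $a_{i,s}$. For given $A$ and $i$, this happens at fewer than $|A\cap Q_{i,0}|$ levels. So $A$ contains tuples of at most $2^{|A|}$ patterns, and

$$
\sum_{\mathbf a}|\mathcal L_{\mathbf a}y^A|\le1\qquad\text{for every set }A. \tag{17}
$$

Let $\mathcal A$ be the family of the at most $N$ sets that occur in $P$. For $c_1$ small enough, (12) and (13) give

$$
\Big|\mathcal L_{\mathbf a}\sum_{A\notin\mathcal A}G_Ay^A\Big|
\ge2^{-k}\Delta_{\mathbf a}\big(c^k-C^kN/n_{\mathbf a}\big)\ge\Delta. \tag{18}
$$

If $P$ consists of terms of $G_k$, the left side equals $|\mathcal L_{\mathbf a}(G_k-P)|$, because $\mathcal L_{\mathbf a}$ annihilates monomials of degree below $k$. This proves the last assertion.

In general, let $\epsilon$ be the left side of (16). By (18),

$$
\Delta-\epsilon\le\sum_{A\in\mathcal A}|G_A-P_A|\,|\mathcal L_{\mathbf a}y^A|.
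$$

Sum over the patterns, and use (17), Cauchy–Schwarz, and Parseval's identity on $\{-1,1\}^J$. We obtain

$$
N_*(\Delta-\epsilon)\le\sum_{A\in\mathcal A}|G_A-P_A|\le\sqrt N\,\epsilon,
$$

which is (16). ∎

### 4.4. Sharpness of the exponents

**Theorem 9.** *Suppose that Assumptions 1 and 3 hold, let $\beta>0$, and arrange the drops as in Sec. 4.1. Then, for $\psi\in\{u,p\}$,*

$$
r^{\rm T}(\psi)=\alpha,\qquad r^{\rm P}(\psi)=r_*,\qquad r^{\rm W}(\psi)=\alpha+\beta.
$$

*In case (A), moreover, $(\|t_\nu^\psi\|)\notin\ell^s(\mathcal F)$ whenever $1/s>r_*+1/2$.*

*Proof.* In view of Theorem 5, we only need to bound the exponents from above. Throughout, $o(1)$ refers to $L\to\infty$.

*Extraction of a homogeneous part.* By Bernstein's inequality, a polynomial of degree below $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^n\le3^n$ on the unit circle. The same bound then holds for its coefficients. By the Hahn–Banach theorem, for $n>k$ there is a signed measure $\omega$ on $[-1,1]$ with total variation at most $3^n$ and

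$$
\int\lambda^i\,d\omega(\lambda)=\delta_{ik},\qquad0\le i<n.
$$

Define $F^\sharp(y)=\int F(\lambda y)\,d\omega(\lambda)$. This operation creates no new monomials, preserves values in a linear subspace, and removes constants. Furthermore, $\sup\|S^\sharp-S_k\|\le C3^nw^n$.

Given $0<\delta<1$, choose $n=k+\lceil\log\delta/\log w\rceil$, and put $\eta_L=\log3/\log(1/w)=o(1)$. By Lemma 2, every continuous $F$ with $\sup\|\psi-F\|\le\epsilon$ satisfies

$$
\sup\|S_k-(\Pi_\psi F)^\sharp\|\le C3^k\delta^{-\eta_L}(\epsilon+\delta). \tag{19}
$$

*Widths.* Suppose that $E_N^{\rm W}=O(N^{-r})$ with $r>0$. Take $k=1$, $N=J/2$ and $\delta=N^{-r}$. By (19), the range of $S_1$ lies within $J^{-r+o(1)}$ of a space of dimension at most $N$.

On the cluster, $S_1(y)=(b_jy_j)_j$ with $|b_j|\ge cwh^{d/2}$. The squared distances of $J$ orthonormal vectors from an $N$-dimensional space sum to at least $J-N$. Averaging over $y\in\{-1,1\}^J$ therefore gives a distance of at least $cw(Jh^d)^{1/2}=J^{-\alpha-\beta+o(1)}$. Hence

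$$
r^{\rm P}\le r^{\rm W}\le\alpha+\beta. \tag{20}
$$

*Polynomials.* Suppose that $E_N^{\rm P}=O(N^{-r})$ with $r>0$. Combining (19), for $\delta=N^{-r}$, with Lemma 8 gives

$$
C3^kN^{-r(1-\eta_L)}\ge\frac{(c_1w)^kJ^{-2\beta}}{1+\sqrt N/N_*}
\qquad\text{for }2\le N\le c_1^k(J/m^d)^m. \tag{21}
$$

First take $q=1$, fix $m=k$, and let $N=\lfloor c_1^k(J/k^d)^k\rfloor$. Then $N_*=1$. Comparing powers of $J$ in (21) gives

$$
rk\le\alpha k+2\beta+k/2.
$$

Since $k$ is arbitrary, $r\le\alpha+1/2$ in both cases (A) and (L).

In case (L), now fix $q\ge2$, and take $m=L^2$ and $N=N_*^2$. By (11),

$$
\log N=\big(2(q-1)+o(1)\big)\,m\log L.
$$

The restrictions on $k$, $q$ and $N$ hold for large $L$. The logarithm of the right side of (21) is $-(\gamma q+o(1))\,m\log L$. Therefore $2(q-1)r\le\gamma q$, and letting $q\to\infty$ gives $r\le\gamma/2$. Together with (20), these bounds prove $r^{\rm P}\le r_*$.

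*Taylor truncations.* Suppose that $E_N^{\rm T}=O(N^{-r})$ with $r>0$. Take $q=1$, a fixed $k$, and $N\asymp J^k$ as above, but now let $\delta=N^{-r-1}$. Each Taylor coefficient of $G$ is $O(w^{|\nu|})$. Hence, for $|\Lambda|\le N$, the polynomial $(T_\Lambda G)^\sharp$ differs from the part of $T_\Lambda G$ of degree $k$ by at most $C3^nNw^n$.

By (19), $G_k$ is thus approximated within $N^{-r+o(1)}$ by at most $N$ of its own terms. Lemma 8 gives $rk\le\alpha k+2\beta$. Since $k$ is arbitrary, $r\le\alpha$.

*Summability.* Suppose that $(\|t_\nu^\psi\|)\in\ell^s$ in case (A). By Lemma 2, the $J$ first-order coefficients of the cluster have norms at least $cJ^{-\alpha-\beta-1/2}$. So $1/s\le\alpha+\beta+1/2$.

For $q=1$ and fixed $k$, the two inequalities in (13) imply that at least $c_kJ^k$ tuples satisfy $|G_A|\ge c_kJ^{-\alpha k-2\beta-k}$, with $c_k>0$ independent of $L$. Hence $k/s\le(\alpha+1)k+2\beta$ for every $k$, and $1/s\le\alpha+1$. The two bounds give $1/s\le r_*+1/2$. ∎

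**Remark 4.1.** A downward closed polynomial space of dimension $N$ is spanned by $N$ monomials. The bound $r^{\rm P}\le r_*$ therefore applies to interpolation, least-squares and Galerkin approximations in such spaces. It also holds for arbitrary $N$-term sums of tensor Legendre or Chebyshev polynomials. Indeed, by parity each of these is a multiple of a single monomial on the scaled cubes $\lambda\{-1,1\}^J$, and Lemma 8 uses no other values.

**Remark 4.2.** Only the restriction (20) comes from first-order terms. The restrictions $r^{\rm T}\le\alpha$, $r^{\rm P}\le\alpha+1/2$ and, in case (L), $r^{\rm P}\le\gamma/2$ come from interactions of unbounded order. They already hold for the single scalar output $G$.

## 5. Conclusions

We determined the worst-case uniform convergence exponents of Taylor truncations, sparse polynomials and linear spaces for Stokes flow with infinitely many separated spherical drops, under Assumptions 1–3. In this model, the gap between velocity and pressure in the estimates of [6] disappears, and so does the loss on downward closed sets.

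Small drops do not improve the worst-case exponent of Taylor truncations, and they improve that of general polynomials by at most $1/2$. The exponent of the widths grows without bound with $\beta$. Polynomial rates can thus underestimate by an arbitrary amount what optimal reduced spaces achieve.

The results identify exponents, and we have not determined the logarithmic factors at the endpoints. The lower bounds concern the clustered arrangement, and other arrangements may converge faster. The sampling argument bounds the number of terms but not the cost of computing them. Extensions to a variable background viscosity, to mixed diffusion and to Maxwell's equations remain to be studied.
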